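\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\K{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\gam{\gamma}
\def\sig{\sigma}
\def\lam{\lambda}

\title{How Sharp Is the Sharpest Peak? Minimax Limits for Mendelian Randomization
with Gaussian Pleiotropy of Bounded Relative Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Li proposed to locate a causal effect at the sharpest peak of the ratio estimates
in Mendelian randomization. Their theory for directional pleiotropy requires invalid
instruments to be far from the truth. We determine what can be achieved when this
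separation is replaced by a scale-free assumption: the pleiotropic effects are independent
Gaussian variables, each with a mean of at most $\lam$ times its own unknown standard
deviation. We consider Gaussian summary data, comparable outcome standard errors, and $p$
instruments of comparable strength, at least $k=\lceil\alpha p^v\rceil$ of which are valid,
for fixed $\lam>0$, $0<\alpha<1$ and $0<v\le1$. In units of noise level over instrument
strength, and truncated at the range of the effect, the minimax error is of exact order
$\max\{(p/k)^{1/\nu}/\log p,\ p\log p/k^2\}$. Here $\nu=\nu(\lam)>1$ is given by a zero of
a confluent hypergeometric function, and $\nu(1)=3$. Given an upper bound on $\lam$ and the
range of strengths, one confidence interval attains this length without knowing $k$ or
$\lam$. We also construct models with order $p/(\log p)^{\nu}$ valid instruments that
cannot be distinguished from balanced pleiotropy around a different causal effect.
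\end{abstract}

\noindent\textbf{Keywords}: Invalid instrument; Mendelian randomization; Minimax lower
bound; Pleiotropy; Square-root boundary.

\section{Introduction}

Mendelian randomization (MR) takes genetic variants as instrumental variables (IVs) for an
exposure. Each variant supplies its own estimate of the causal effect, and that estimate is
biased if the variant reaches the outcome by another route. Since the biased variants are
not labelled, an MR analysis needs a rule for deciding which estimates to believe.

A familiar rule trusts the highest peak in the distribution of the estimates.
\citet{XuLi} propose to trust the sharpest peak, on the grounds that pleiotropy adds
variance as well as bias. Their method, MR-Local, is proved to work with only $\sqrt p$
valid IVs among $p$ when the invalid ones are well separated from the truth, and it also
works under balanced pleiotropy. This raises two questions. How much does sharpness reveal
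without separation? And can one then still tell a model with many valid IVs from a model
with balanced pleiotropy? We answer both for Gaussian pleiotropic effects whose bias is
bounded relative to their spread.

\subsection{Model set-up}

We observe two-sample summary statistics
\begin{equation}\label{eq-model}
\hat\gam_{D,j}=\gam_{D,j}+\sig_{D,j}Z_{D,j},\qquad
\hat\gam_{Y,j}=\beta\gam_{D,j}+\pi_j+\sig_{Y,j}Z_{Y,j},\qquad j=1,\dots,p.
\end{equation}
Here $\beta$ is the causal effect, $\gam_{D,j}$ is the strength of the $j$-th IV, $\pi_j$
is its pleiotropic effect, and the $Z$'s are standard normal. For a constant $\lam>0$, we
assume that
\begin{equation}\label{eq-cone}
\pi_j\sim N(\mu_j,\tau_j^2),\qquad
(\mu_j,\tau_j)\in\K_\lam=\{(\mu,\tau):|\mu|\le\lam\tau\}.
\end{equation}
All the $Z$'s and $\pi_j$'s are independent. The pairs $(\mu_j,\tau_j)$ are unknown and may
depend on the strengths in any way, so directional and correlated pleiotropy are allowed.
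The set of valid IVs is $\V=\{j:\tau_j=0\}$.

Assumption \eqref{eq-cone} puts the premise of the sharpest-peak rule into one inequality:
an IV can be very biased only if it is also very uncertain. We call $\lam$ the relative
bias. Balanced pleiotropy satisfies \eqref{eq-cone} for every $\lam$. The directional
setting (e) in Section 4.2 of \citet{XuLi} draws the invalid effects from
$N(3\gam_{D,j},\gam_{D,j}^2)$, and so satisfies it with $\lam=3$.

\subsection{Existing assumptions and results}\label{sec-existing}

One group of MR methods assumes balanced pleiotropy,
$\pi_j\sim_{i.i.d.}N(0,\sig_\pi^2)$, and averages over all IVs \citep{Zhao20,Ye21}. A second
group assumes the plurality rule, under which the valid IVs form the largest set with a
common Wald ratio $\beta+\pi_j/\gam_{D,j}$ \citep{Hartwig17,Guo18}. Normal limits in this
group, including the recent one of \citet{Burman26}, need a gap between valid and invalid
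IVs. \citet{Guo23} gives intervals that tolerate errors in selecting the valid set.
\citet{XuLi} cover both groups and a third case. In that case, their Condition 4, the
invalid effects have a common standard deviation above the noise level, and each mean is
at least a multiple of $\sqrt{\log p}$ standard deviations from zero.

If the strengths are known and equal, \eqref{eq-model} is a location problem, and the two
ends of the range of $\lam$ have been studied. The case $\lam=0$ belongs to the
subset-of-signals model of \citet{LiangYuan}. With $k\ge p^{1/4}$ precise observations,
the optimal error in that model is $(p/k^4)^{1/6}$ up to logarithms
\citep{ComptonValiant}. See \citet{Han26} for an empirical Bayes estimator and
\citet{ComptonSchramm} for regression. These results assume unbiased observations.
Dropping the bound on $\mu_j$ gives mean-shift contamination
\citep{CaiJin,Carpentier21}. There the valid observations must be a majority, and the
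minimax error at a fixed contamination fraction is of order $(\log p)^{-1/2}$
\citep{KotekalGao}. \citet{Wang26} study adaptive intervals in that model. We know of no
earlier minimax result for $0<\lam<\infty$, where the rates turn out to differ from those
at both ends.

\subsection{Rationale and our findings}\label{sec-rationale}

Our rates depend on $\lam$ through one number. Let $\nu=\nu(\lam)$ be the smallest
eigenvalue of
\begin{equation}\label{eq-ode}
F''(x)+xF'(x)+\nu F(x)=0,\qquad F(-\lam)=F(\lam)=0 .
\end{equation}
The substitution $F=e^{-x^2/4}g$ gives the harmonic oscillator
$-g''+(x^2/4+1/2)g=\nu g$. Hence $\nu$ decreases strictly from $\infty$ to $1$ as $\lam$
increases. The eigenfunction $F$ is even, is positive on $(-\lam,\lam)$, and has simple
zeros at $\pm\lam$. With $F(0)=1$, it is
\begin{equation}\label{eq-F}
F(x)=\frac{2^{1-\nu/2}}{\Gamma(\nu/2)}\int_0^\infty t^{\nu-1}e^{-t^2/2}\cos(tx)\,dt
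={}_1F_1\Big(\frac\nu2;\frac12;-\frac{x^2}2\Big),
\end{equation}
since integration by parts shows that the integral is an even solution of the differential
equation. We use \eqref{eq-F} for all real $x$. For $\lam=1$ we have
$F=(1-x^2)e^{-x^2/2}$ and $\nu=3$. Numerically, $\nu(2)\approx1.24$ and
$\nu(3)\approx1.02$. The number $(\nu-1)/2$ is the exponent found by \citet{Breiman} for
Brownian motion staying between the boundaries $\pm\lam\sqrt t$.

Here is the informal reason that $\nu$ appears. Take unit strengths and unit noise, and
measure the sharpness of a density at $b$ by applying the operator $(-d^2/db^2)^{s/2}$.
Order $s=0$ is height and order $s=2$ is curvature. At distance $D$ from $\beta$, one IV
contributes at most a multiple of $D^{-s-1}$, so a large $s$ suppresses false peaks. If
$s$ is too large, however, invalid IVs can contribute negatively at $\beta$ and erase the
true peak. By \eqref{eq-F}, the borderline order is $s=\nu-1$. At this order, $k$ valid
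IVs compete with a false signal of size $pD^{-\nu}$, which suggests the error
$(p/k)^{1/\nu}$. The same calculation for height gives $p/k$.

We show that, under the conditions of Section \ref{sec-theory}, the exact order of the
minimax error in these units is
\begin{equation}\label{eq-informal}
\max\Big\{\frac{(p/k)^{1/\nu}}{\log p},\ \frac{p\log p}{k^2}\Big\},
\end{equation}
truncated at the range of $\beta$. Theorem \ref{thm-lower} is the lower bound. Theorem
\ref{thm-upper} attains it with a confidence interval that adapts to $k$ and to $\lam$
below a given bound. The main step in the lower bound is an example, Theorem
\ref{thm-hide}, in which invalid IVs fill in the flanks of the true peak. The data then
look like one wide Gaussian peak centred at a wrong value.

\subsection{Notations and organization}

We write $\varphi(x,w)=(2\pi w)^{-1/2}e^{-x^2/(2w)}$ and $\phi=\varphi(\cdot,1)$. The
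letters $c$ and $C$ denote positive constants that may change from line to line. They may
depend on the fixed constants in the statement at hand and in Conditions
\ref{cond-noise} and \ref{cond-strength}, but on nothing else. The relation $a\asymp b$
means $ca\le b\le Ca$. All limits are as $p\to\infty$.

Section \ref{sec-method} defines the confidence interval. Section \ref{sec-theory} states
the results and Section \ref{sec-diss} discusses their scope. The example and the lower
bound are proved in Appendix \ref{app-lower}, and the upper bound in Appendix
\ref{app-upper}.

\section{A confidence interval based on residual distributions}\label{sec-method}

Suppose that $|\beta|\le C_\beta$ and $\gam_0\le|\gam_{D,j}|\le C_\gam\gam_0$ for all $j$.
Let $\Theta(\lam,k)$ be the set of parameters
$\theta=(\beta,\{\gam_{D,j},\mu_j,\tau_j\}_{j\le p})$ that satisfy these bounds,
\eqref{eq-cone}, and $|\V|\ge k$. Define the noise level $\sig$ by
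\[
\sig^2=\max_{j\le p}\,(\sig_{Y,j}^2+C_\beta^2\sig_{D,j}^2).
\]
In this section we choose units in which $\sig=1$.

For a trial value $|b|\le C_\beta$, we smooth the residuals
$\hat\gam_{Y,j}-b\hat\gam_{D,j}$ with bandwidths that equalize their noise:
\begin{equation}\label{eq-fhat}
\hat f_b(x)=\sum_{j=1}^p\varphi\big(x-\hat\gam_{Y,j}+b\hat\gam_{D,j},\
2-\sig_{Y,j}^2-b^2\sig_{D,j}^2\big).
\end{equation}
The expectation of \eqref{eq-fhat} does not involve the standard errors. It is
\begin{equation}\label{eq-f}
f_b(x;\theta)=\sum_{j=1}^p\varphi\big(x-(\beta-b)\gam_{D,j}-\mu_j,\ 2+\tau_j^2\big).
\end{equation}
Algorithm \ref{alg} keeps every causal effect for which some parameter with relative bias
at most $\bar\lam$ reproduces the curves $\hat f_b$.

\begin{algorithm}[ht]
\caption{Confidence interval under bounded relative bias}\label{alg}
\KwIn{The summary statistics and standard errors, and the bounds $C_\beta$, $\gam_0$,
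$C_\gam$, $\bar\lam$.}

\underline{Step 1.} Compute $\hat f_b$ in \eqref{eq-fhat}.

\underline{Step 2.} Retain each $\tilde\theta\in\Theta(\bar\lam,0)$ that satisfies
\[
\sup_{|b|\le C_\beta,\ |x|\le p^2}
\Big|\hat f_b(x)^{1/2}-f_b(x;\tilde\theta)^{1/2}\Big|<4\sqrt{\log p}.
\]

\underline{Step 3.} Output the smallest closed interval $\widehat I$ that contains the
causal effects of all retained parameters. If none is retained, set $\widehat I=\{0\}$.
\end{algorithm}

\begin{remark}
\citet{Guo23} and \citet{Wang26} also invert tests of compatibility, and \citet{XuLi}
suggest using more of the local distribution than its second moment. The new step here is
the bound on the length of $\widehat I$. The sharpness statistic of Section
\ref{sec-rationale} occurs only in that analysis, which is why the algorithm needs neither
$\lam$ nor $k$.
\end{remark}

\section{Theoretical results}\label{sec-theory}

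We first give the example, and then the matching lower and upper bounds.

\begin{condition}[Gaussian noises]\label{cond-noise}
Model \eqref{eq-model} holds with known standard errors. For constants $C_\beta>0$ and
$0<c_\sig\le1$, we have $|\beta|\le C_\beta$ and $\min_j\sig_{Y,j}\ge c_\sig\sig$.
\end{condition}

Exact normality is also assumed by \citet{Zhao20} and \citet{Ye21}. It is stronger than
the sub-Gaussian assumption of \citet{XuLi}, which limits the scope of our upper bound but
not of our lower bounds.

\subsection{Valid instruments that imitate balanced pleiotropy}

\begin{theorem}[A hidden peak]\label{thm-hide}
Assume Condition \ref{cond-noise} and fix $\lam,c_1>0$. Let $\sig_\pi\ge c_1\sig$, let the
strengths $\gam_{D,j}$ be arbitrary, and let $\beta_0,\beta_1\in[-C_\beta,C_\beta]$ satisfy
\[
|\beta_1-\beta_0|\max_j|\gam_{D,j}|\le\lam\sig_\pi/2 .
\]
Let $P_0$ be the law of the data when $\beta=\beta_0$ and
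$\pi_j\sim_{i.i.d.}N(0,\sig_\pi^2)$. For all large $p$, there are independent random pairs
$(\mu_j,\tau_j)\in\K_\lam$ such that the law $P_1$ of the data with $\beta=\beta_1$
satisfies
\[
\mathrm{TV}(P_0,P_1)\le\frac1p\qquad\text{and}\qquad
\P(j\in\V)\ge c\Big(\frac{\sig}{\sig_\pi\log p}\Big)^{\nu}\quad\text{for all }j.
\]
For any fixed $\epsilon>0$, one can instead have
$\P(j\in\V)\ge cp^{-\epsilon}(\sig/\sig_\pi)^\nu$ and $\tau_j\ge c\sig$ for every invalid
IV, with the same total variation bound and with $c$ depending on $\epsilon$.
\end{theorem}

Consider the case $\sig_\pi\asymp\sig\asymp|\gam_{D,j}|$, where $\beta_1-\beta_0$ can be a
nonzero constant. Under $P_1$, with probability tending to one, there are at least
$cp/(\log p)^\nu$ valid IVs, far more than $\sqrt p$. The invalid Wald ratios are almost
surely distinct, so the plurality rule holds as well. Yet every estimator that converges
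to $\beta_0$ under $P_0$ also converges to $\beta_0$ under $P_1$. Thus no method is
uniformly consistent under both balanced pleiotropy and the plurality rule, even with this
many valid IVs and an arbitrarily small fixed $\lam$.

This does not contradict \citet{XuLi}, whose version of the plurality rule includes
separation. It shows that their joint guarantee cannot be extended to the plain plurality
rule by any procedure. The last part of the theorem shows that a small constant floor on
the invalid variances does not restore it.

\subsection{The minimax error}

\begin{condition}[Comparable strengths]\label{cond-strength}
For a known constant $C_\gam\ge1$ and a known $\gam_0\in(0,p\sig]$, we have
$\gam_0\le|\gam_{D,j}|\le C_\gam\gam_0$ for all $j$.
\end{condition}

The ratio $\gam_0/\sig$ may tend to zero or to infinity. Fix $\lam>0$, $0<\alpha<1$ and
$0<v\le1$, and set $k=\lceil\alpha p^v\rceil$. With $v_0=(\nu-1)/(2\nu-1)\in(0,1/2)$,
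define
\begin{equation}\label{eq-rate}
r_p=\begin{cases}p^{(1-v)/\nu}/\log p,&v_0<v\le1,\\[2pt]
p^{1-2v}\log p,&0<v\le v_0,\end{cases}
\qquad\qquad \delta_p=\min\Big\{1,\frac{\sig}{\gam_0}r_p\Big\}.
\end{equation}
Since $(1-v)/\nu>1-2v$ exactly when $v>v_0$, the quantity $r_p$ has the order of
\eqref{eq-informal}.

\begin{theorem}[Lower bound]\label{thm-lower}
Assume Conditions \ref{cond-noise} and \ref{cond-strength}. There is $c>0$ such that
\[
\liminf_{p\to\infty}\ \inf_{\hat\beta}\ \sup_{\theta\in\Theta(\lam,k)}
\P_\theta\big(|\hat\beta-\beta|\ge c\delta_p\big)\ge\frac12 .
\]
This holds even if every $\gam_{D,j}$ is known to equal $\gam_0$.
\end{theorem}

\begin{theorem}[Adaptive upper bound]\label{thm-upper}
Assume Conditions \ref{cond-noise} and \ref{cond-strength}, and fix $\bar\lam>0$. For all
large $p$, the interval of Algorithm \ref{alg} satisfies
\[
\inf_{\theta\in\Theta(\bar\lam,0)}\P_\theta(\beta\in\widehat I)\ge1-1/p .
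\]
For each fixed $\lam\in(0,\bar\lam]$, $\alpha$ and $v$, there is $C$ such that, for all
large $p$,
\[
\inf_{\theta\in\Theta(\lam,k)}
\P_\theta\big(\beta\in\widehat I\text{ and }\mathrm{length}(\widehat I)\le C\delta_p\big)
\ge1-1/p .
\]
\end{theorem}

The midpoint of $\widehat I$ is therefore minimax up to a constant factor. Coverage does
not require any valid IV, and a conservative fixed choice of $\bar\lam$ affects only the
constant in the length.

\begin{remark}[A fixed fraction of valid IVs]
For $v=1$ we have $r_p=1/\log p$, whether the guaranteed fraction is $1\%$ or $99\%$. This
is faster than the rate $(\log p)^{-1/2}$ for unrestricted shifts, and no majority is
needed. It is much slower than the rate $p^{-1/2}$ available when $\V$ and the strengths
are known.
\end{remark}

\begin{remark}[$\sqrt p$ valid IVs]
For $v=1/2$, uniform consistency is possible if and only if
$(\gam_0/\sig)\,p^{-1/(2\nu)}\log p\to\infty$. The exponent $1/(2\nu)$ equals $1/6$ for
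$\lam=1$ and is about $0.49$ for $\lam=3$. In the latter case it is close to the value
$1/2$ suggested by the height of the peak, so sharpness adds little in the worst case.
\end{remark}

\section{Discussion}\label{sec-diss}

Under bounded relative bias, the sharpest-peak principle has an optimal form, in which
sharpness is a derivative of fractional order $\nu(\lam)-1$. This order is two when
$\lam=1$, and it tends to zero, the order of the highest-peak rule, as $\lam\to\infty$.
Theorem \ref{thm-hide} explains why no other feature of the data gives a better exponent
when $v>v_0$.

Our model and Condition 4 of \citet{XuLi} are not nested, so Theorem \ref{thm-upper}
complements their normal limit. Algorithm \ref{alg} serves to establish the rate. We have
not studied its computation or finite-sample behaviour, and our constants are not uniform
as $\lam\to0$ or $\lam\to\infty$. The rates for non-Gaussian pleiotropy, for widely varying
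strengths, and for a prescribed floor on the invalid variances are not determined here.

\appendix

\section{Proofs of Theorems \ref{thm-hide} and \ref{thm-lower}}\label{app-lower}

In this appendix we choose units in which $c_\sig\sig=1$. All the hypotheses that we
compare have the same strengths. The data can then be generated from
\[
X_j=\beta\gam_{D,j}+\pi_j+Z_j,\qquad Z_j\sim_{i.i.d.}N(0,1),
\]
by adding independent noise of variance $\sig_{Y,j}^2-1$ and drawing the
$\hat\gam_{D,j}$ independently. It therefore suffices to bound distances between laws of
$(X_1,\dots,X_p)$. For a finite signed measure $G$ on pairs $(\mu,\tau)$, put
\[
q_G(x)=\int\varphi(x-\mu,1+\tau^2)\,dG(\mu,\tau).
\]
Given a symmetric probability density $\psi$ on $[-\lam,\lam]$, let $\Pi_t$ be the law of
$(t\xi,t)$ with $\xi\sim\psi$, for $t\ge0$. This law is carried by $\K_\lam$, and $\Pi_0$
describes a valid IV.

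\subsection{Two lemmas}

The first lemma splits a wide Gaussian law exactly into components allowed by
\eqref{eq-cone}, some of which are narrow and close to zero.

\begin{lemma}\label{lem-sweep}
Let $\psi(x)\propto F(x)e^{x^2/2}$ on $[-\lam,\lam]$. There is $c_2\in(0,1)$, depending
only on $\lam$, with the following property. If $|d|\le\lam S/2$ and $0<t\le c_2S$, there
is a probability measure $G_t$ on $\K_\lam\cap\{\tau\ge t\}$ such that
\[
q_{G_t}=\varphi(\cdot-d,1+S^2)\qquad\text{and}\qquad G_t\ge c_2(t/S)^\nu\,\Pi_t .
\]
\end{lemma}

\begin{proof}
Let $W$ be Brownian motion started at $d$, and let
\[
T=\min\Big\{S^2-t^2,\ \inf\{u:|W_u|\ge\lam\sqrt{S^2-u}\}\Big\}.
\]
Take $G_t$ to be the law of $(W_T,\sqrt{S^2-T})$. It has the stated support. Given the
path up to $T$, the variable $W_{S^2}$ has law $N(W_T,S^2-T)$. Its unconditional law is
$N(d,S^2)$, which proves the first identity.

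Set $Y_r=W_u/\sqrt{S^2-u}$ with $u=S^2(1-e^{-r})$. Then $dY_r=\frac12Y_r\,dr+dB_r$ for a
Brownian motion $B$, and $|Y_0|\le\lam/2$. Let $Q_r(x,y)$ be the transition density of $Y$
killed at $\pm\lam$. The generator $\frac12e^{-x^2/2}\partial_x(e^{x^2/2}\partial_x)$ is
symmetric with respect to $e^{x^2/2}dx$, and by \eqref{eq-ode} it has the Dirichlet
eigenfunction $F$ with eigenvalue $-\nu/2$. Hence
\begin{equation}\label{eq-qsd}
\int\psi(x)Q_r(x,y)\,dx=e^{-\nu r/2}\psi(y).
\end{equation}

The transition density of Brownian motion killed at $\pm\lam$ is
\[
\frac1\lam\sum_{n\ge1}e^{-n^2\pi^2r/(8\lam^2)}\sin(na_x)\sin(na_y),\qquad
a_x=\frac{\pi(x+\lam)}{2\lam}.
\]
Since $|\sin na|\le n|\sin a|$, this is at least $c\sin a_x\sin a_y$ at a sufficiently
large fixed time $r_0$. The Girsanov density of $Y$ relative to Brownian motion is
$\exp\{(Y_{r_0}^2-Y_0^2-r_0)/4-\frac18\int_0^{r_0}Y_r^2dr\}$, which is bounded below on
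paths that stay in $[-\lam,\lam]$. Also $\psi(y)\le C\sin a_y$, because $\psi$ is Lipschitz
and vanishes at $\pm\lam$. Thus $Q_{r_0}(x,\cdot)\ge c\psi$ for $|x|\le\lam/2$. By
\eqref{eq-qsd}, $Q_r(x,\cdot)\ge ce^{-\nu r/2}\psi$ for all $r\ge r_0$.

Take $r=2\log(S/t)$, which is at least $r_0$ if $c_2$ is small. If $Y$ survives until time
$r$, then $(W_T,\sqrt{S^2-T})=(tY_r,t)$. This gives the inequality.
\end{proof}

The second lemma trades narrow components for valid IVs. It is a moment-matching argument.
Its weights are a variant of the dual polynomial of \citet{Spalek}, which is supported on
the perfect squares and one extra point.

\begin{lemma}\label{lem-diff}
Let $\psi$ be any symmetric density on $[-\lam,\lam]$. Let $N=\lceil\log p\rceil$ and
$0<h\le c_3/N$, where $c_3=e^{-3}/(1+\lam)$. There are a finite set $\cL\subset[1/2,N]$
and real weights $\omega_l$ with $\sum_l|\omega_l|\le3$ such that
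\begin{equation}\label{eq-diff}
\sum_{l\in\cL}\omega_l=1,\qquad
\Big\|q_{\Pi_0}-\sum_{l\in\cL}\omega_lq_{\Pi_{lh}}\Big\|_1\le p^{-2}.
\end{equation}
For each $\epsilon>0$ there is $\eta>0$ such that, for large $p$, \eqref{eq-diff} can also
be achieved with $\cL\subset[\eta N,N]$ and $\sum_l|\omega_l|\le p^\epsilon$.
\end{lemma}

\begin{proof}
Let $\xi'=\xi+Z$ with an independent standard normal $Z$, and put
$q_t(x)=\E\phi(x-t\xi')$ for $t\in\R$. Then $q_t=q_{\Pi_{|t|}}$. For even $n\ge2$,
\[
\|\partial_t^nq_t\|_1\le\E|\xi'|^n\,\|\phi^{(n)}\|_1
\le(\lam+\sqrt n)^n\sqrt{n!}\le\{(1+\lam)n\}^n .
\]
Take any finite $\cL\subset(0,N]$ with $n=2|\cL|\ge N$. Put
$R(z)=z\prod_{l\in\cL}(z^2-l^2)$ and $\omega_l=-2R'(0)/R'(l)$. The divided difference of
$z\mapsto q_{zh}$ at the $n+1$ zeros of $R$ equals
\[
\sum_{z:R(z)=0}\frac{q_{zh}}{R'(z)}
=\frac1{R'(0)}\Big(q_0-\sum_{l\in\cL}\omega_lq_{lh}\Big).
\]
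The divided difference of a constant vanishes, so $\sum_l\omega_l=1$. By the
Hermite--Genocchi formula, the displayed function has $L^1$ norm at most
$h^n\{(1+\lam)n\}^n/n!$. Since $|R'(0)|\le N^n$ and $n!\ge(n/e)^n$, the norm in
\eqref{eq-diff} is at most $\{e(1+\lam)Nh\}^n\le e^{-2N}\le p^{-2}$.

It remains to choose $\cL$. For $\cL=\{1,\dots,N\}$ we have
$|\omega_l|=2(N!)^2/\{(N+l)!(N-l)!\}\le2$. Adding a point $a$ to $\cL$ multiplies
$|\omega_l|$ by $a^2/|l^2-a^2|$, and deleting it divides by the same factor.

For the first claim, add $a=1/2$. Then
$\sum_{l\ge1}|\omega_l|\le\sum_{l\ge1}2/(4l^2-1)=1$, and so $|\omega_{1/2}|\le2$.

For the second claim, delete $1,\dots,l_0$, where $l_0=\lfloor\eta N\rfloor$ and
$\eta\le1/2$. Then $|\omega_l|\le2(N^{l_0}/l_0!)^2\le2(e/\eta)^{2\eta N}$. The sum of these
bounds is at most $p^\epsilon$ if $\eta$ is small and $p$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm-hide}}

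Put $S=\sig_\pi$, so that $S\ge c_1$, and let $h=\min\{c_3,c_1c_2\}/N$. Fix $j$ and put
$d=(\beta_0-\beta_1)\gam_{D,j}$. Take $\psi$ as in Lemma \ref{lem-sweep}, and take $\cL$
and $\omega$ from Lemma \ref{lem-diff}. Each $l\in\cL$ satisfies $lh\le c_2S$, so the
measure $G_{lh}$ exists. Define
\[
\varepsilon=\frac{c_2}{\|\omega\|_1}\Big(\frac{h\min\cL}{S}\Big)^\nu,\qquad
G=\sum_{l\in\cL}\frac{|\omega_l|}{\|\omega\|_1}G_{lh}
+\varepsilon\Big(\Pi_0-\sum_{l\in\cL}\omega_l\Pi_{lh}\Big).
\]
By Lemma \ref{lem-sweep}, the first sum dominates
$\varepsilon\sum_l|\omega_l|\Pi_{lh}$. Hence $G$ is a probability measure on $\K_\lam$ with
mass $\varepsilon$ at $(0,0)$. The rest of its mass lies in $\{\tau\ge h\min\cL\}$. By the
two lemmas,
\[
\|q_G-\varphi(\cdot-d,1+S^2)\|_1\le p^{-2}.
\]
Draw $(\mu_j,\tau_j)$ from $G$, independently over $j$. The two densities in the last
display are those of $X_j-\beta_1\gam_{D,j}$ under $P_1$ and $P_0$. Summing over $j$ gives
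the total variation bound.

The first choice of $\cL$ gives $\varepsilon\ge c(S\log p)^{-\nu}$. The second gives
$h\min\cL\ge c$ and $\varepsilon\ge cp^{-\epsilon}S^{-\nu}$. Since $\sig=1/c_\sig$ in our
units, both claims follow.\qed

\subsection{Proof of Theorem \ref{thm-lower}}

Let $\gam_{D,j}=\gam_0$ for all $j$, and write $\vartheta=\beta\gam_0$. Put
$D=\min\{C_\beta\gam_0,c_*r_p\}$ for a small constant $c_*$. We construct two priors, one
with $\vartheta\in[D/2,D]$ and one with $\vartheta\in[-D,-D/2]$. Under both,
\eqref{eq-cone} will hold and $\P(|\V|\ge k)\to1$, and the total variation distance
between the two laws of the data will tend to zero.

This suffices. Conditioning the priors on $|\V|\ge k$ changes these laws by $o(1)$. Under
one of the priors, any estimator then fails to have the sign of $\beta$ with probability
at least $1/2-o(1)$. On that event its error is at least $D/(2\gam_0)\asymp\delta_p$.

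\medskip\noindent\emph{Case 1: $v_0<v<1$.}
Apply Theorem \ref{thm-hide} with $\beta_0=0$, $\beta_1=\pm D/\gam_0$ and
$\sig_\pi=2c_*r_p/\lam$, which tends to infinity. The two laws are within $2/p$ of each
other. The IVs are valid independently, each with probability at least
$c\,c_*^{-\nu}p^{v-1}$, where $c$ does not depend on $c_*$. This exceeds $2k/p$ for small
$c_*$, so $\P(|\V|\ge k)\to1$.

\medskip\noindent\emph{Case 2: $v=1$.}
Use the first part of Lemma \ref{lem-diff} with $\psi$ uniform on $[-\lam/2,\lam/2]$ and
$h=c_3/N$. Choose $c_*$ so that $D\le(1-\alpha)\lam h/24$. We describe an IV by the pair
$(m,\tau)=(\vartheta+\mu,\tau)$. Let $\Pi_t^\pm$ be $\Pi_t$ with its first coordinate
shifted by $\pm D$, and take the Jordan decomposition
\[
\sum_{l\in\cL}\omega_l(\Pi_{lh}^+-\Pi_{lh}^-)=M_1-M_2 .
\]
Two uniform laws of length $\lam lh\ge\lam h/2$ whose centres differ by $2D$ are at $L^1$
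distance at most $8D/(\lam h)$. Thus $M_1$ and $M_2$ have a common mass
$a\le12D/(\lam h)\le(1-\alpha)/2$. On their supports $\tau\ge h/2$, and hence
$|m\pm D|\le2D+\lam\tau/2\le\lam\tau$. It follows that
\[
G^+=\frac{\Pi_0^++M_2}{1+a}\qquad\text{and}\qquad G^-=\frac{\Pi_0^-+M_1}{1+a}
\]
satisfy \eqref{eq-cone} with $\vartheta=D$ and $\vartheta=-D$, respectively. Draw the IVs
independently from $G^+$ or from $G^-$. Each is valid with probability
$1/(1+a)\ge(1+\alpha)/2>\alpha$. By \eqref{eq-diff}, $\|q_{G^+}-q_{G^-}\|_1\le2p^{-2}$, so
the two laws of the data are within $1/p$.

\medskip\noindent\emph{Case 3: $0<v\le v_0$.}
Let $S=\max\{1,D,D/\lam\}$, $\varepsilon=2k/p$ and $q=\varphi(\cdot,1+S^2)$. Draw
$\vartheta$ uniformly from $[D/2,D]$, or from $[-D,-D/2]$. Given $\vartheta$, let each IV
independently be valid with probability $\varepsilon$, and otherwise have
$(\mu,\tau)=(-\vartheta,S)\in\K_\lam$. Then $\P(|\V|\ge k)\to1$, and the $X_j$ are
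conditionally i.i.d.\ with density $(1-\varepsilon)q+\varepsilon\phi(\cdot-\vartheta)$.

Let $\vartheta'$ be an independent copy of $\vartheta$ and
$\bar\vartheta=(\vartheta+\vartheta')/2$. Since $S\ge1$ and $|\bar\vartheta|\le S$, we have
$x^2/\{2(1+S^2)\}\le(x-\bar\vartheta)^2/2+1$. Therefore
\[
I(\vartheta,\vartheta'):=\int\frac{\phi(x-\vartheta)\phi(x-\vartheta')}{q(x)}\,dx
\le4Se^{-(\vartheta-\vartheta')^2/4}.
\]
Put $\kappa=4p\varepsilon^2S$. The $\chi^2$ divergence of either law of the data from
$q^{\otimes p}$ is
\begin{align*}
\E\{1+\varepsilon^2(I(\vartheta,\vartheta')-1)\}^p-1
&\le\kappa e^\kappa\,\E e^{-(\vartheta-\vartheta')^2/4}\\
&\le\kappa e^\kappa\min\{1,C/D\}\le Cp^{2v-1}e^\kappa .
\end{align*}
Here $\kappa\le Cp^{2v-1}(1+D)\le o(1)+Cc_*\log p$, with $C$ independent of $c_*$. As
$v<1/2$, the divergence tends to zero for small $c_*$.\qed

\section{Proof of Theorem \ref{thm-upper}}\label{app-upper}

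In this appendix we choose units in which $\sig=1$.

\subsection{The sharpness statistic}

The sharpness at resolution $h>0$ contributed by a component $N(m,\tau^2)$ is
\[
u_h(m,\tau)=(1+\tau^2/h^2)^{-\nu/2}\,F\big(m/\sqrt{h^2+\tau^2}\big).
\]
On $[-\lam,\lam]$ we have $F(x)\ge c_4(1-x^2/\lam^2)$ for some $c_4\in(0,1]$. Hence
\begin{equation}\label{eq-pos}
u_h(0,0)=1,\qquad u_h(m,\tau)\ge c_4(1+\tau^2/h^2)^{-\nu/2-1}\quad\text{on }\K_\lam .
\end{equation}

Let $J=\lceil(\nu+1)/2\rceil$ and $s=J-(\nu+1)/2\ge0$, and put
$H(x,w)=(-1)^J\partial_x^{2J}\varphi(x,w)$. For $w>0$,
$H(x,w)=\pi^{-1}\int_0^\infty t^{2J}e^{-wt^2/2}\cos(tx)\,dt$. The integral
$t^{2J}\int_0^\infty y^se^{-yt^2/2}dy$ is a constant multiple of $t^{\nu-1}$. Thus
\eqref{eq-F} and Fubini's theorem give, for a constant $c_5>0$,
\begin{equation}\label{eq-rep}
u_h(m,\tau)=c_5h^\nu\int_{h^2}^\infty(w-h^2)^sH(m,\tau^2+w)\,dw .
\end{equation}

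We can write $H(x,w)=w^{-J-1/2}P(x^2/w)e^{-x^2/(2w)}$ for a polynomial $P$. So $H$ is
analytic in $w\in\mathbb C\setminus(-\infty,0]$, and for real $x$,
\begin{align}
|H(x,w)|&\le C|w|^{-J-1/2}e^{x^2/|w|}&&\text{for all such }w,\label{eq-H1}\\
|H(x,w)|&\le C(|w|+x^2)^{-J-1/2}&&\text{if }\Re w\ge|w|/5.\label{eq-H2}
\end{align}
Since $s-J-1/2=-\nu/2-1$, \eqref{eq-rep} and \eqref{eq-H2} imply
\begin{equation}\label{eq-decay}
|u_h(m,\tau)|\le Ch^\nu(|m|+\tau)^{-\nu}.
\end{equation}

For a kernel $K$, define its response
\[
U_K(m,\tau)=\int K(x)\varphi(x-m,2+\tau^2)\,dx .
\]
By \eqref{eq-f}, $\int Kf_b$ is the sum of the responses of the $p$ IVs. When $\Re w>2$,
the kernel $H(\cdot,w-2)$ has response $H(m,\tau^2+w)$. The small values of $w$ in
\eqref{eq-rep} lie below the noise level, so they must be reached by extrapolation.
Extrapolating in the noise variance is the idea of \citet{CookStefanski}. We do it with
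rational functions of $\sqrt w$, in the manner of \citet{Newman}. A bound on $|m|/\tau$
lets the contour approach the imaginary axis, and this yields resolution $1/\log p$.

\begin{lemma}\label{lem-kernel}
For any $\Lambda,\epsilon>0$ there is $B\ge4$ with the following property. For each integer
$N\ge12$ and each $h\in[B/N,2]$, there is a kernel $K$ such that
\begin{equation}\label{eq-approx}
|U_K(m,\tau)-u_h(m,\tau)|\le\epsilon(1+\tau^2/h^2)^{-\nu/2-1}
\quad\text{whenever }m^2\le\Lambda(h^2+\tau^2).
\end{equation}
Moreover, with $\mathcal E(r)=h^\nu(1+r)^{-\nu}\{1+9^N(1+r)^{-2}\}$, for all $x$, $m$ and
$\tau\ge0$,
\begin{equation}\label{eq-env}
|K(x)|\le C\mathcal E(|x|),\qquad |U_K(m,\tau)|\le C\mathcal E(|m|+\tau),\qquad
\|K\|_1\le C9^N .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Let $A=\sqrt2(16\Lambda+J+3)$. For $\Re\zeta>0$ and
$h\le\rho\le2$, define
\[
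\Omega(\zeta)=\Big(\frac{4+\zeta}{4-\zeta}\Big)^Ne^{-A\sqrt{N\zeta}},\qquad
L_\rho(x)=\Re\,\frac1{2\pi i}\oint_{|\zeta-4|=1}
\frac{\Omega(\zeta)}{\Omega(\rho)}\,\frac{H(x,\zeta^2-2)}{\rho-\zeta}\,d\zeta,
\]
and set
\[
K(x)=c_5h^\nu\Big\{\int_{h^2}^4(w-h^2)^sL_{\sqrt w}(x)\,dw
+\int_4^\infty(w-h^2)^sH(x,w-2)\,dw\Big\}.
\]
On the circle, $|\rho-\zeta|\ge1$ and $\Re\sqrt\zeta\ge\sqrt3>\sqrt\rho$, so
$|\Omega(\zeta)/\Omega(\rho)|\le9^N$. Also $\Re\zeta^2\ge8$ and $|\zeta^2|\le25$ there, so
\eqref{eq-H2} applies to both $\zeta^2-2$ and $\zeta^2+\tau^2$. This gives
\[
|L_\rho(x)|\le C9^N(1+|x|)^{-2J-1},\qquad
|U_{L_\rho}(m,\tau)|\le C9^N(1+|m|+\tau)^{-2J-1}.
\]
By \eqref{eq-H2} again, the integral over $w\ge4$ is at most $C(1+|x|)^{-\nu}$ in absolute
value, and its response is at most $C(1+|m|+\tau)^{-\nu}$. Since $2J+1\ge\nu+2$ and
$\nu>1$, \eqref{eq-env} follows.

\emph{Step 2: the extrapolation error.} Suppose that $m^2\le\Lambda(h^2+\tau^2)$. The
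function $g(\zeta)=H(m,\tau^2+\zeta^2)$ is analytic for $\Re\zeta>0$. Let $\mathcal C$ be
the curve
\[
\zeta(y)=\rho/4+\sqrt{|y|/N}+iy,\qquad y\in\R,
\]
oriented downwards. For $|y|\le3$ we have $\Re\zeta(y)\le1$. Hence $|\zeta-4|\ge3$ on
$\mathcal C$, and the point $\rho$ and the disc $|\zeta-4|\le1$ lie to its right. Taking
the real part of $\bar\zeta(\tau^2+\zeta^2)$ shows that
\begin{equation}\label{eq-angle}
|\tau^2+\zeta^2|\ge(\tau^2+|\zeta|^2)\,\Re\zeta/|\zeta| .
\end{equation}
By \eqref{eq-H1} and \eqref{eq-angle}, $g$ is bounded on $\Re\zeta\ge\rho/4$. The function
$\Omega$ decays faster than any power at infinity. The residue theorem therefore gives
\begin{equation}\label{eq-res}
g(\rho)-U_{L_\rho}(m,\tau)=\Re\,\frac1{2\pi i}\int_{\mathcal C}
\frac{\Omega(\zeta)}{\Omega(\rho)}\,\frac{g(\zeta)}{\zeta-\rho}\,d\zeta .
\end{equation}

We bound each factor on $\mathcal C$, writing $z=\sqrt{N|y|}$. We have $|\zeta|\ge h/4$
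and $|\zeta|/\Re\zeta\le1+z$. By \eqref{eq-angle},
$|\tau^2+\zeta^2|\ge(h^2+\tau^2)/\{16(1+z)\}$, and then \eqref{eq-H1} gives
\[
|g(\zeta)|\le C(h^2+\tau^2)^{-J-1/2}e^{(16\Lambda+J+1)(1+z)} .
\]
Next, $|(4+\zeta)/(4-\zeta)|^2=1+16\Re\zeta/|4-\zeta|^2\le e^{2\Re\zeta}$ and
$\Re\sqrt{N\zeta}\ge z/\sqrt2$. Also $(4+\rho)/(4-\rho)\ge e^{\rho/2}$. Hence
\[
|\Omega(\zeta)|\le e^{N\rho/4+z-Az/\sqrt2},\qquad
\Omega(\rho)\ge e^{N\rho/2-A\sqrt{N\rho}} .
\]
Finally, $|\zeta-\rho|\ge1/N$. This is clear if $|y|\ge1/N$. Otherwise it follows from
$\Re\zeta\le\rho/4+1/N$ and $N\rho\ge4$.

By the choice of $A$, the factors that depend on $z$ multiply to $e^{-z}$. Moreover,
\[
\int_{\mathcal C}e^{-z}|d\zeta|\le\int_\R e^{-z}\Big(1+\frac1{2z}\Big)dy\le\frac CN .
\]
Since $A\sqrt{N\rho}\le N\rho/8+2A^2$, \eqref{eq-res} yields
\[
|g(\rho)-U_{L_\rho}(m,\tau)|\le C_\Lambda(h^2+\tau^2)^{-J-1/2}e^{-N\rho/8}.
\]

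\emph{Step 3: integration.} Compare $U_K$ with \eqref{eq-rep}. The parts with $w\ge4$
agree. In the remaining part, substitute $w=h^2t$ and use $\nu+2s+2=2J+1$ to obtain
\[
|U_K(m,\tau)-u_h(m,\tau)|\le C_\Lambda(1+\tau^2/h^2)^{-J-1/2}
\int_1^\infty t^se^{-B\sqrt t/8}\,dt .
\]
As $J+1/2\ge\nu/2+1$, this proves \eqref{eq-approx} for large $B$.
\end{proof}

\subsection{Coverage}

Let $\theta\in\Theta(\bar\lam,0)$ be the true parameter. The summands of $\hat f_b(x)$ are
independent and lie in $[0,1]$. The Chernoff bound and the inequality
$y\log(y/f)-y+f\ge(\sqrt y-\sqrt f)^2$ give
\[
\P\big(|\hat f_b(x)^{1/2}-f_b(x;\theta)^{1/2}|\ge t\big)\le2e^{-t^2}.
\]
Apply this with $t=\sqrt{10\log p}$ on a grid of mesh $p^{-3}$ in
$\{|b|\le C_\beta,|x|\le p^2\}$. The grid has at most $Cp^8$ points, so the total failure
probability is at most $Cp^{-2}$.

We have $|\gam_{D,j}|\le C_\gam p$ and $\sig_{D,j}\le1/C_\beta$. Thus
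$\max_j|\hat\gam_{D,j}|\le(C_\gam+1)p$ with probability $1-o(p^{-2})$. On that event,
$\hat f_b(x)$ and $f_b(x;\theta)$ are $Cp^2$-Lipschitz in $(b,x)$, and their square roots
change by at most $Cp^{-1/2}$ within a grid cell. Since $\sqrt{10}<4$, the true parameter
is retained with probability at least $1-1/p$ for large $p$.

\subsection{Length}

Suppose that the true parameter $\theta\in\Theta(\lam,k)$ is retained, and let
$\tilde\theta$ be any retained parameter. Put $D=\gam_0|\tilde\beta-\beta|$. Since
$\widehat I\subset[-C_\beta,C_\beta]$, it suffices to prove that $D\le Cr_p$. The rest of
the argument is deterministic.

Write $f=f_\beta(\cdot;\theta)$ and $\tilde f=f_\beta(\cdot;\tilde\theta)$. Both have
integral $p$ and are bounded by $p$. The components of $f$ are $(\mu_j,\tau_j)$. Those of
$\tilde f$ are $(\tilde m_j,\tilde\tau_j)$, where
$\tilde m_j=(\tilde\beta-\beta)\tilde\gam_{D,j}+\tilde\mu_j$ satisfies
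\begin{equation}\label{eq-far}
D-\bar\lam\tilde\tau_j\le|\tilde m_j|\le C_\gam D+\bar\lam\tilde\tau_j .
\end{equation}
Because both parameters are retained,
\begin{equation}\label{eq-close}
|f(x)-\tilde f(x)|\le C\big\{(\tilde f(x)\log p)^{1/2}+\log p\big\},\qquad|x|\le p^2 .
\end{equation}

Apply Lemma \ref{lem-kernel} with $\Lambda=\lam^2$ and $\epsilon=c_4/2$. By \eqref{eq-pos}
and \eqref{eq-approx}, $U_K\ge0$ on $\K_\lam$ and $U_K(0,0)\ge1/2$. Hence
$\int Kf\ge k/2$. By \eqref{eq-env} and \eqref{eq-far},
$\int K\tilde f\le Cp\,\mathcal E(D)$.

Suppose that $D\ge1$, and note that $D\le2C_\beta p\le p^2$ for large $p$. If $|x|\le D/2$,
then $|x-\tilde m_j|+\bar\lam\tilde\tau_j\ge D/2$. Since
$\varphi(y,w)\le C/(|y|+\sqrt w)$, it follows that $\tilde f(x)\le Cp/D$. We bound
$\int K(f-\tilde f)$ by \eqref{eq-close} on $|x|\le D/2$, and by
$2p\sup_{|x|>D/2}|K(x)|$ elsewhere. The result is
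\begin{equation}\label{eq-main}
k\le Cp\Big(\frac hD\Big)^\nu\Big(1+\frac{9^N}{D^2}\Big)
+C9^N\Big\{\Big(\frac{p\log p}{D}\Big)^{1/2}+\log p\Big\}
\end{equation}
for all integers $N\ge12$ and all $h\in[B/N,2]$.

Take first $h=1$ and the constant $N=\max\{12,\lceil B\rceil\}$. Since
$k/\log p\to\infty$, we obtain
\begin{equation}\label{eq-crude}
D\le C\big\{(p/k)^{1/\nu}+p\log p/k^2\big\}.
\end{equation}
This bound also holds trivially when $D<1$.

\medskip\noindent\emph{Case 1: $0<v\le v_0$.}
The right side of \eqref{eq-crude} is at most $Cr_p$.

\medskip\noindent\emph{Case 2: $v_0<v<1$.}
We may suppose that $D\ge r_p$. Both $r_p$ and $k/\{(p\log p/r_p)^{1/2}+\log p\}$ exceed a
positive power of $p$, the latter because $(1-v)/\nu>1-2v$ and $v>0$. Take
$N=\lceil\eta\log p\rceil$ and $h=B/N$, with a constant $\eta>0$ so small that
$9^N\le r_p^2$ and the second term of \eqref{eq-main} is $o(k)$. Then $k\le Cp(h/D)^\nu$,
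that is, $D\le Ch(p/k)^{1/\nu}\le Cr_p$.

\medskip\noindent\emph{Case 3: $v=1$.}
By \eqref{eq-crude}, $D$ is at most a constant $C_0$. We may suppose that $D>0$. Put
$h=D/M$ for a constant $M\ge C_0$. By \eqref{eq-decay} and \eqref{eq-far}, we can fix $M$
so large that
\[
\sum_j|u_h(\tilde m_j,\tilde\tau_j)|\le CpM^{-\nu}\le\alpha p/4 .
\]
On the other hand, \eqref{eq-pos} gives $\sum_ju_h(\mu_j,\tau_j)\ge\alpha p$.

Let $\Lambda=C_\gam^2M^2+\bar\lam^2$. By \eqref{eq-far} and the Cauchy--Schwarz inequality,
all components of $f$ and $\tilde f$ satisfy $m^2\le\Lambda(h^2+\tau^2)$. Let $B'$ be the
constant of Lemma \ref{lem-kernel} for this $\Lambda$ and $\epsilon=\alpha/8$, and let
$N=\lceil(\log p)/5\rceil$. If $h\ge B'/N$, the lemma provides a kernel with
\[
\int K(f-\tilde f)\ge\alpha p-\alpha p/4-2\epsilon p=\alpha p/2 .
\]
But \eqref{eq-env} and \eqref{eq-close} bound the same integral by
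\[
C9^N\big\{(p\log p)^{1/2}+p\cdot p^{-2\nu}\big\}=o(p),
\]
because $9^N\le9p^{0.44}$. This is a contradiction for large $p$. Hence
$D=Mh<MB'/N\le Cr_p$.\qed

\end{document}
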